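# Nearly Tight Bi-criteria Approximation for the Load Balanced Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the load balanced capacitated vehicle routing problem (LBCVRP), $K$ vehicles of capacity $Q$ serve clients with unsplittable demands from one depot in a metric space. The largest load may be at most $1+\alpha$ times the smallest, where $0\le\alpha\le1$. The objective is the total traveling cost. Deciding feasibility is NP-complete, so we allow loads up to $(1+\varepsilon)Q$ and a load ratio up to $1+\alpha+\varepsilon$. We determine almost exactly how well the cost can then be approximated.

For every fixed $\varepsilon\in(0,1/2]$, we give a deterministic polynomial-time algorithm that uses exactly $K$ vehicles and costs $O(\log(1/\varepsilon))$ times the optimum. Unless P = NP, a factor of $\Omega(\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2)$ is necessary for every sufficiently small fixed $\varepsilon$. On trees, factor $2$ is achievable for every fixed $\varepsilon$.

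**Keywords:** Vehicle routing · Load balancing · Fixed fleet · Approximation algorithms · Hardness of approximation

## 1 Introduction

### 1.1 Problem definition

The capacitated vehicle routing problem (CVRP) asks for a cheapest set of tours through a depot that serves all clients, with at most $Q$ units of demand on each tour. Its standard approximation algorithms open as many tours as they need and may leave some of them nearly empty. Fallah, Didehvar and Rahmati [9] initiated the study of approximation algorithms for the LBCVRP, in which the fleet is given and the loads must be nearly equal.

For unequal demands, they give cost factor $4.5-3/Q$ with loads balanced within a factor of $4$. On trees their cost factor is $3$. These algorithms respect the capacity, but the number of tours is whatever an underlying CVRP heuristic produces. When $K$ is prescribed, deciding whether the demands fit at all is NP-complete, so the capacity has to be relaxed along with the balance.

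Each half of the problem is well understood separately. Without routing costs, the loads can be approximated to any fixed accuracy $\varepsilon$ by the rounding method of Hochbaum and Shmoys [13]. Without the fleet and balance constraints, the cost can be approximated within a constant [1]. We ask whether the two guarantees can be obtained together and, if not, how the cost factor must grow as $\varepsilon$ decreases.

### 1.2 Our results

A *$(\rho,1+\varepsilon)$ bi-criteria algorithm* takes a feasible instance and returns exactly $K$ tours with loads at most $(1+\varepsilon)Q$, load ratio at most $1+\alpha+\varepsilon$, and cost at most $\rho$ times the optimum. Throughout, $K$ is part of the input and $\varepsilon\in(0,1/2]$ is fixed. The degree of a polynomial running time may depend on $\varepsilon$, but the constants hidden in approximation factors are absolute.

1. In general metrics there is an $(O(\log\frac1\varepsilon),1+\varepsilon)$ bi-criteria algorithm (Theorem 5).
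2. Unless P = NP, for sufficiently small $\varepsilon$, every $(\rho,1+\varepsilon)$ bi-criteria algorithm has
$$\rho=\Omega\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\right)$$
(Theorem 1).
3. On trees there is a $(2,1+\varepsilon)$ bi-criteria algorithm (Theorem 6).

The authors of [9] ask whether the problem is easier on trees. Results 2 and 3 show that it is, in this bi-criteria sense.

For integer demands and fixed $Q$, no relaxation is needed. The best factor is then at most $O(\log Q)$ and, unless P = NP, at least $\Omega(\log Q/(\log\log Q)^2)$.

The upper bound comes from a stronger statement (Theorem 4). We compute one list of solutions that imitates *every* solution with $K$ vehicles. Each load is reproduced up to $\varepsilon$ times the largest load, and the cost up to a factor $O(\log\frac1\varepsilon)$.

The algorithm samples tours from a linear program. The samples overlap, so they yield only fragments of tours, which must be reassembled into exactly $K$ correct loads. We show that about $\log\frac1\varepsilon$ pieces per vehicle suffice on average.

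The lower bound encodes set cover in the demands. An accuracy of $\varepsilon$ leaves only $\log\frac1\varepsilon$ bits per demand. We therefore construct set cover instances with gap $\Omega(h)$ whose local structure can be enforced by numbers of $O(h\log^2h)$ bits.

### 1.3 Related works

The closest work is [9]. For an unlimited fleet, tour partitioning gives constant factors [1, 12], which were improved in [5, 11, 19, 20]. Becker and Paul [3] obtain optimal cost on trees with capacity violation $1+\varepsilon$, also with an unlimited fleet. Carrasco Heine, Demleitner and Matuschke [6] obtain cost factor $O(1/\varepsilon)$ for a different relaxation, that of depot capacities in location routing. None of these results bounds the loads of a prescribed fleet from both sides. We know of no earlier lower bound for the LBCVRP that grows with $1/\varepsilon$.

Our algorithms borrow several ideas. Rounding large demands to types is from [13], and sampling tours of large clients from a configuration LP is from Friggstad et al. [11]. Cutting sets and recombining the pieces along an expanding bipartite graph goes back to Kalton and Roberts [14]. Lemma 5 is a version of that idea with no spare bins. Lemma 7 is the standard forest rounding of Lenstra, Shmoys and Tardos [15], in two-sided form. The bundling of small clients on a tree is also standard; see, for example, [6].

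The reduction follows the set cover framework of Lund and Yannakakis [16] and Feige [10]. Extracting a short list of labels from a dense set follows an idea of Dinur, Guruswami and Khot [7]. We combine it with Erdős's counting of boxes [8] and a digit encoding with squares in the manner of Behrend [4]. Sandeep [18] earlier embedded bounded set cover instances into a packing problem, namely vector bin packing.

**Paper outline.** Section 2 states the model and proves the lower bound. Section 3 treats a special problem in which each vehicle must collect prescribed numbers of clients of each type. Section 4 reduces the LBCVRP to that problem, and Section 5 concludes.

## 2 Problem Formulation

Let $V$ be a set of $n$ clients and let $r$ be the depot. The costs $c_{uv}\ge0$ on $V\cup\{r\}$ are symmetric and satisfy the triangle inequality. Client $v$ has a positive integer demand $d_v$, and $d(A)$ is the total demand of a set $A$.

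A *solution* $S=(\tau_1,\dots,\tau_K)$, where $K\le n$, consists of $K$ tours through $r$, possibly empty, whose client sets partition $V$. A tour $\tau$ has load $d(\tau)$ and cost $C(\tau)$, and $C(S)=\sum_kC(\tau_k)$. We use the following consequences of the triangle inequality freely.

**Fact 1.** A subset of the clients of $\tau$ can be served at cost at most $C(\tau)$. In particular, $2c_{rv}\le C(\tau)$ for $v\in\tau$. Several tours can be merged into one without increasing the total cost.

### 2.1 Balance Criteria

Let $L_{\max}(S)$ and $L_{\min}(S)$ be the largest and smallest loads of $S$. Following [9], we call $S$ *$\alpha$-balanced* if $L_{\max}(S)\le(1+\alpha)L_{\min}(S)$. Such a solution has no empty tour.

### 2.2 Mathematical Model

Given $K$, $Q$ and $\alpha\in[0,1]$, the LBCVRP is
$$C_{\rm opt}=\min\{C(S):\ L_{\max}(S)\le Q,\ S\text{ is }\alpha\text{-balanced}\}.$$
An instance is *feasible* if some solution meets these constraints.

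**Definition 1.** A solution is *$\varepsilon$-feasible* if its loads are at most $(1+\varepsilon)Q$ and it is $(\alpha+\varepsilon)$-balanced. A *$(\rho,1+\varepsilon)$ bi-criteria algorithm* is a deterministic polynomial-time algorithm that, on every feasible instance, returns an $\varepsilon$-feasible solution of cost at most $\rho\,C_{\rm opt}$.

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$.

### 2.3 Complexity Analysis

**Theorem 1.** *Assume P ≠ NP. There is a constant $c_0>0$ such that the following hold for every $\alpha\in[0,1]$.*

*(a) For every sufficiently large fixed integer $Q$, no polynomial-time algorithm approximates the LBCVRP within $c_0\log Q/(\log\log Q)^2$ on feasible instances with capacity $Q$ and total demand $KQ$.*

*(b) For every sufficiently small fixed $\varepsilon>0$, there is no $(\rho,1+\varepsilon)$ bi-criteria algorithm with $\rho\le c_0\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$.*

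The proof passes from label cover to set cover and then to routing. Its notation is local to this subsection.

**Label cover.** We use the PCP theorem [2] and parallel repetition [17], in the regular form of [10, Section 2]. There is a constant $\gamma\in(0,1]$ such that, for every fixed $k$, a 3SAT formula can be transformed in polynomial time into:

- a simple bipartite graph $G$ with sides $U$ and $Y$, with all degrees $3^k$ in $U$ and $5^k$ in $Y$;
- label sets $\Sigma$ for $U$ and $\Sigma'$ for $Y$, with $|\Sigma|=7^k$;
- a map $\pi_{uy}:\Sigma\to\Sigma'$ for every edge $uy$.

A labeling satisfies the edge $uy$ if $\pi_{uy}$ maps the label of $u$ to that of $y$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $2^{-\gamma k}$ fraction of the edges.

Fix an integer $h\ge2$, and put
$$\ell=4h,\qquad b=\lceil10/\gamma\rceil,\qquad q=b\ell.$$
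Let $k$ be the least integer with $2^{\gamma k/2}\ge4q\ell$. Then $k=O(\log h)$ and $3^k\ge q$.

We first reduce the degree on the side $U$ to $q$. Identify the neighbors of each $u\in U$ with the field $\mathbb F$ of order $3^k$, and fix distinct $\zeta_1,\dots,\zeta_q\in\mathbb F$. Let $W$ be the set of pairs $w=(u,P)$, where $u\in U$ and $P$ is a polynomial over $\mathbb F$ of degree less than $b$. The *stops* of $w$ are the $q$ neighbors $P(\zeta_1),\dots,P(\zeta_q)$ of $u$, counted with multiplicity. We write $\pi_{wy}$ for $\pi_{uy}$.

**Lemma 1.** *Suppose the formula is unsatisfiable, and let each $y\in Y$ have a list $J(y)\subseteq\Sigma'$ of size at most $\ell$. Then fewer than half of the $w\in W$ have a label $a\in\Sigma$ such that $\pi_{wy}(a)\in J(y)$ at $b$ or more of their stops $y$.*

*Proof.* Let $\delta_u$ be the maximum, over $a\in\Sigma$, of the fraction of neighbors $y$ of $u$ with $\pi_{uy}(a)\in J(y)$. Give each $u$ a maximizing label, and give each $y$ a random label from its list, or any label if the list is empty. The expected fraction of satisfied edges is at least $\mathbb E_u[\delta_u]/\ell$. Hence $\mathbb E_u[\delta_u]\le\ell2^{-\gamma k}$, and at least three quarters of the vertices $u$ have $\delta_u\le4\ell2^{-\gamma k}$.

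Fix such a $u$ and choose $P$ at random. Any $b$ of the stops are independent and uniform. So the probability that a label as in the statement exists is at most
$$7^k(q\delta_u)^b\le7^k2^{-\gamma kb/2}\le(7/32)^k<1/4.\qquad\square$$

**Boxes.** Let $m=2^j$ be the least power of two with $m\ge2h\ln|\Sigma|$. Thus $m=O(h\log h)$ and $j=O(\log h)$. Put
$$n_i=2^{2^i},\qquad X=[n_1]\times\dots\times[n_j],$$
so that $2^m\le|X|\le4^m$. A *box* is a set $B=\prod_{i=1}^j\{s_i,s_i'\}\subseteq X$ with $s_i\ne s_i'$ for all $i$. A box has $m$ points but is described by only $2j$ numbers. This is what will keep the demands small.

Given sets $X_a\subseteq X$ for $a\in\Sigma$, define
$$\varphi(B)=\{a\in\Sigma: B\cap X_a=\emptyset\}.$$

**Lemma 2.** *There are sets $X_a$, each of size at most $2|X|/h$, such that every $I\subseteq X$ with $|I|\ge|X|/2$ contains a box $B$ with $|\varphi(B)|\le\ell$.*

*Proof.* We first show that every such $I$ contains at least a $2\cdot4^{-m}$ fraction of all boxes. Choose a random pair of distinct values in each of the first $i$ coordinates, and one random value in each other coordinate. Let $p_i$ be the probability that the resulting product lies in $I$. Then $p_0\ge1/2=2/n_1$.

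To compare $p_i$ with $p_{i-1}$, fix the choices outside coordinate $i$. Let $f$ be the fraction of single values in coordinate $i$ for which the product lies in $I$. Two random distinct values both have this property with probability
$$\frac{f(fn_i-1)}{n_i-1}\ge f^2-\frac f{n_i}.$$
Since $\mathbb E f=p_{i-1}$, convexity gives $p_i\ge p_{i-1}(p_{i-1}-1/n_i)$. By induction, $p_i\ge2/n_i^2=2/n_{i+1}$. In particular, $p_j\ge2\cdot4^{-m}$.

Now put each point into each $X_a$ independently with probability $1/h$. For a fixed box $B$,
$$\Pr[|\varphi(B)|\ge\ell]\le\big(|\Sigma|e^{-m/h}\big)^\ell\le e^{-m\ell/(2h)}=e^{-2m}<4^{-m}.$$
By Markov's inequality, with probability more than $1/2$, the fraction of boxes with $|\varphi(B)|\ge\ell$ is below $2\cdot4^{-m}$. In that event every $I$ contains a suitable box.

Finally, $|X|\ge2^m\ge|\Sigma|^h$. By Chebyshev's inequality, the probability that some $X_a$ has more than $2|X|/h$ points is at most $|\Sigma|h/|X|\le h/7^{h-1}<1/2$. $\square$

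Fix such sets. They depend only on $h$.

**The set cover instance.** An *element* is a tuple $e=(y,w_1,B_1,w_2,B_2)$ in which $y$ is a stop of both $w_1,w_2\in W$, the sets $B_1,B_2$ are boxes, and
$$\pi_{w_1y}(\varphi(B_1))\cap\pi_{w_2y}(\varphi(B_2))=\emptyset.\tag{1}$$
We allow $w_1=w_2$. For $\sigma\in\{1,2\}$, $w\in W$ and $x\in X$, there is a set
$$F(\sigma,w,x)=\{e:\ w_\sigma(e)=w,\ x\in B_\sigma(e)\}.$$
Each set has at most $T=q\,5^k3^{kb}|X|^4$ elements. Put $N=|W||X|$.

**Lemma 3.** *If the formula is satisfiable, the elements can be covered by at most $4N/h$ sets. Otherwise, every cover has more than $N/4$ sets.*

*Proof.* Take a labeling that satisfies every edge, and let $a(w)$ be the label of $u$ for $w=(u,P)$. Choose all sets $F(\sigma,w,x)$ with $x\in X_{a(w)}$. There are at most $4N/h$ of them. An uncovered element would have $a(w_1)\in\varphi(B_1)$ and $a(w_2)\in\varphi(B_2)$. Both labels project to the label of $y$, which contradicts (1).

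Conversely, take a cover with at most $N/4$ sets. Call $w$ *light* if, for each $\sigma$, the cover uses at most $|X|/2$ of the sets $F(\sigma,w,\cdot)$. At least half of $W$ is light. For each light $w$ and each $\sigma$, Lemma 2 gives a box $B_\sigma^w$ with $|\varphi(B_\sigma^w)|\le\ell$ such that the cover uses no set $F(\sigma,w,x)$ with $x\in B^w_\sigma$.

If $y$ is a stop of some light $w'$, fix one such $w'$ and put $J(y)=\pi_{w'y}(\varphi(B_2^{w'}))$. Otherwise put $J(y)=\emptyset$.

Let $w$ be light, let $y$ be one of its stops, and let $w'$ be the choice made for $y$. The tuple $(y,w,B_1^w,w',B_2^{w'})$ lies in no set of the cover, so it is not an element. Thus (1) fails, and some $a\in\varphi(B_1^w)$ has $\pi_{wy}(a)\in J(y)$. There are $q=b\ell$ stops and at most $\ell$ labels in $\varphi(B_1^w)$, so one label does this at $b$ or more stops. By Lemma 1, the formula is satisfiable. $\square$

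If there are no elements, Lemma 3 already decides the formula, so we assume that there are some.

**Demands.** Put $M=3^{kb}5^{k(q+2)}$. Greedily choose a coloring $\chi:W\to[M]$ in which distinct pairs $(u,P)$ and $(u',P')$ get different colors whenever $\operatorname{dist}_G(u,u')\le q+1$.

Each element $e$ has $D=10j+4$ *features* $f_1(e),\dots,f_D(e)$, listed in a fixed order. For each $\sigma\in\{1,2\}$ they are:

- the numbers $\chi(w_\sigma)$ and $\chi(w_\sigma)^2$;
- for each side $\{s,s'\}$ of $B_\sigma$, the numbers $g,\ p,\ g^2,\ gp,\ p^2$, where $g=s+s'$ and $p=ss'$.

Every feature is a positive integer at most $M^216^m$. Define
$$\beta=TM^216^m+1,\qquad d_e=\beta^D+\sum_{i=1}^Df_i(e)\beta^{i-1},\qquad Q_h=2(T+1)\beta^D.$$
We have $\log\beta=O(kq+m)=O(h\log h)$ and $D=O(\log h)$. Therefore
$$\log Q_h=O(h\log^2h).\tag{2}$$

**Lemma 4.** *Let $Z\subseteq F(\sigma,w,x)$. Then $d(Z)<Q_h/2$. If $A$ is any set of elements with $d(A)=d(Z)$, then every $e\in A$ satisfies $\chi(w_\sigma(e))=\chi(w)$ and $x\in B_\sigma(e)$.*

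*Proof.* Adding at most $T$ demands in base $\beta$ produces no carry from any of the lowest $D$ digits. Hence $d(Z)<(T+1)\beta^D=Q_h/2$. Every demand is at least $\beta^D$, so $|A|\le T$ as well. It follows that $A$ and $Z$ have the same cardinality and the same sum of each feature.

Write $B_\sigma(e)=\prod_i\{s_i,s_i'\}$, and consider
$$\psi(e)=\big(\chi(w_\sigma(e))-\chi(w)\big)^2+\sum_{i=1}^j\big((x_i-s_i)(x_i-s_i')\big)^2.$$
For fixed $\sigma,w,x$, this is an affine function of the features of $e$. So it has the same sum over $A$ as over $Z$. It vanishes on $Z$ and is nonnegative everywhere, so it vanishes on $A$. $\square$

*Proof of Theorem 1.* Fix an integer $Q\ge Q_h$. Call a number *admissible* if it equals $d(Z)$ for a nonempty subset $Z$ of some set $F(\sigma,w,x)$. We build one routing instance for every multiset $\{z_1,\dots,z_K\}$ of admissible numbers whose sum is the total demand of the elements:

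- Every element $e$ is a client of demand $d_e$, at distance $q$ from the depot.
- Elements with first entries $y$ and $y'$ are at distance $\min\{q,\operatorname{dist}_G(y,y')\}$.
- There are $K$ further clients, located at the depot, with demands $Q-z_1,\dots,Q-z_K$.
- There are $K$ vehicles of capacity $Q$.

There are fewer than $Q$ admissible numbers, and $K$ is at most twice the number of elements. Since $Q$ and $T$ are constants, all the instances can be listed in polynomial time. Each has total demand $KQ$, so a solution is feasible exactly when all its loads equal $Q$.

*Satisfiable case.* Take the cover of Lemma 3 and assign each element to one set containing it. This gives nonempty parts $Z_1,\dots,Z_K$ with $K\le4N/h$. Consider the instance with $z_i=d(Z_i)$. Vehicle $i$ serves $Z_i$ and the client of demand $Q-z_i$. The elements of $Z_i$ lie at the stops of a single $w$. These are at most $q$ points at mutual distance at most $2$, so the tour costs at most $4q$. Thus $C_{\rm opt}\le16qN/h$.

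*Unsatisfiable case.* Take a feasible solution of any of the instances. Each client at the depot has demand above $Q/2$, so each vehicle serves exactly one of them. The set $A$ of elements on a vehicle therefore has $d(A)=d(Z)$ for some nonempty $Z\subseteq F(\sigma,w,x)$.

Let $W_A=\{w_\sigma(e):e\in A\}$. By Lemma 4, the sets $F(\sigma,w',x)$ with $w'\in W_A$ cover $A$, and all members of $W_A$ have the same color. By the choice of $\chi$, stops of distinct members of $W_A$ are at distance $q$ in the routing metric. The tour thus costs at least $q|W_A|$. Summing over the vehicles and applying Lemma 3, the total cost exceeds $qN/4$.

An algorithm with factor $h/64$ would now decide 3SAT. Run it, within its time bound, on all the instances. Accept exactly when some output is feasible and costs at most $qN/4$. By (2), for every large $Q$ we can choose $h=\Omega(\log Q/(\log\log Q)^2)$ with $Q_h\le Q$. This proves (a).

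For (b), take $Q=\lceil1/\varepsilon\rceil-1$. An integer load of at most $(1+\varepsilon)Q$ is then at most $Q$. So every $\varepsilon$-feasible solution of these instances is feasible, and (b) follows after decreasing $c_0$. $\square$

**Remark.** The proof of (b) uses only the capacity guarantee, so it also applies to the CVRP with a prescribed fleet and no balance constraint. For $\alpha=0$, the balance guarantee alone suffices too. Indeed, unequal integer loads with average $Q$ have ratio above $1+1/Q>1+\varepsilon$.

## 3 Routing with Prescribed Patterns

Fix integers $m\ge1$ and $t\ge2$. In the *pattern routing problem* (PRP), every client has one of $m$ types. The *pattern* of a set of clients is the vector that counts its clients of each type. Each vehicle is given a pattern with at most $t$ clients in total, and these patterns sum to the pattern of $V$. We seek a cheapest solution in which every vehicle serves exactly its pattern.

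There are at most $(t+1)^m$ patterns. Order the clients by type, breaking ties in a fixed way. The $i$th client of a set is said to be in *position* $i$ of that set. The pattern of the set determines the type in each position.

We obtain factor $O(\log t)$, independently of $m$.

### 3.1 Load Balancing Algorithm

We begin with the step that reassembles fragments of tours into vehicle loads. It involves no distances.

There are $\kappa\ge0$ vehicles and a collection of disjoint *groups* of clients. Every client has a position in $[t]$, and the positions within a group are distinct. There are $N$ *early* groups and $N'$ *late* groups. Let $n_i$ be the number of clients in position $i$, and let $n_i'$ be the number of these in late groups.

A *packing* gives each vehicle at most one client of each position, and may leave some clients unplaced. Its *pieces* are the nonempty intersections of a group with a vehicle, together with the unplaced clients, taken one at a time. Put
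$$D=\lceil8\ln(2e^2t^2)\rceil,$$
so that $23\le D=O(\log t)$.

**Lemma 5.** *For fixed $t$, one can find in polynomial time a packing whose number of pieces is at most*
$$DN+23N'+\sum_{i=1}^t\Big(\frac\kappa t+5+(n_i-\kappa)^++\big(n_i'-\tfrac34\kappa\big)^+\Big).$$

*Proof.* The case $\kappa=0$ is trivial. Otherwise, let each early group choose $D$ vehicles and each late group choose $23$. All choices are independent and uniform. A client may be placed only in a vehicle chosen by its group, so the placed clients form at most $DN+23N'$ pieces.

Fix a position $i$. Leave unplaced at most $1+(n_i-\kappa)^++(n_i'-\frac34\kappa)^+$ of its clients, so that at most $\kappa$ remain and at most $\frac34\kappa$ of those are late. Place the remaining clients by a maximum matching to the vehicles. These clients lie in different groups, so their choices are independent.

Let $g\ge\kappa/t$ be a positive integer. If the matching misses at least $g$ clients, Hall's theorem gives a set $Y$ of $y$ clients whose neighborhood $\Gamma(Y)$ has size at most $y-g$. We bound the probability of this in two ranges.

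*Case 1: $g\le y\le7\kappa/8$.* Some set of $y$ vehicles contains $\Gamma(Y)$. For a given $y$, the probability that such a pair of sets exists is at most
$$\binom\kappa y^2\Big(\frac y\kappa\Big)^{23y}\le\big(e^2(7/8)^{21}\big)^y\le2^{-y}.$$

*Case 2: $y>7\kappa/8$.* Now $Y$ contains at least $\kappa/8$ early clients. Let $Z$ be the set of vehicles outside $\Gamma(Y)$, and let $z=|Z|\ge g+\kappa-y$. Then $z\ge g$, and $Y$ omits at most $z$ of the remaining clients. For a given $z$, the number of possible pairs $(Y,Z)$ is at most $(e\kappa/z)^{2z}\le(et)^{2z}$. For each pair, the probability that $Y$ avoids $Z$ is at most
$$(1-z/\kappa)^{D\kappa/8}\le e^{-Dz/8}\le(2e^2t^2)^{-z}.$$
The total for this $z$ is at most $2^{-z}$.

Summing over $y\ge g$ and $z\ge g$, the matching misses at least $g$ clients with probability at most $4\cdot2^{-g}$. Its expected number of missed clients is therefore at most $\kappa/t+4$. Summing over the positions shows that the claimed packing exists.

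To find it, call the set of positions of a group or piece its *shape*. A packing is described by the following counts:

- for each shape, the number of groups of that shape that are cut in each possible way into placed pieces and unplaced clients;
- for each family of disjoint shapes, the number of vehicles that receive pieces of exactly those shapes.

For fixed $t$, this is a constant number of polynomially bounded integers. A description can be realized whenever it accounts for all groups and vehicles, and supplies as many placed pieces of each shape as the vehicles receive. We enumerate the descriptions and realize one with the fewest pieces. $\square$

In the application there will be about $\kappa$ early groups and $\kappa\log t$ late groups. Since only the early groups are cut into $D$ pieces, the total is $O(\kappa\log t)$ rather than $O(\kappa\log^2t)$.

### 3.2 PRP in general metrics

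For a set $A$ of at most $t$ clients, let $C(A)$ be the cost of its cheapest tour. Put
$$R=\lceil\ln t\rceil,\qquad\lambda=2t^2R,\qquad H=4t(7+2\lambda)(t+1)^m.$$
Discard the vehicles with an empty pattern. If at most $H$ vehicles remain, the instance has constant size and we solve it exactly.

Otherwise, we guess the $H$ most expensive tours of an optimal solution and remove their clients and vehicles. Let $\Lambda$ be the least cost of a guessed tour. Let $K'$ vehicles remain, of which $K'_p$ have pattern $p$. The following linear program has a variable for each nonempty set $A$ of at most $t$ remaining clients with $C(A)\le\Lambda$:
$$\begin{aligned}
\mathrm{LP}=\min\ &\sum_AC(A)x_A\\
\text{subject to }&\sum_{A\ni v}x_A=1&&\text{for every remaining client }v,\\
&\sum_{A\text{ of pattern }p}x_A=K'_p&&\text{for every pattern }p,\\
&x\ge0.
\end{aligned}\tag{3}$$

The *weight* of $A$ is $C(A)$ rounded up to a number $2^i$ with $i\in\mathbb Z$, or $0$ if $C(A)=0$. A *class* $\gamma$ consists of the sets with a given pattern and a given weight $\omega_\gamma$. Put $\mu_\gamma=\sum_{A\in\gamma}x_A$. Then
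$$\sum_\gamma\omega_\gamma\mu_\gamma\le2\,\mathrm{LP},\qquad\sum_\gamma\omega_\gamma\le4\Lambda(t+1)^m.\tag{4}$$

> **Algorithm 1**
>
> **Input:** An instance of the PRP with more than $H$ vehicles, all with nonempty patterns.
> **Output:** A solution with the prescribed patterns.
>
> For every choice of $H$ disjoint tours with the patterns of $H$ of the vehicles:
>
> 1. Solve (3). Skip this choice if it is infeasible.
> 2. Draw $RK'$ sets independently from the distribution $x/K'$. The first $K'$ draws are early and the rest are late. The group of a draw consists of the clients that it covers for the first time, with their positions in the drawn set.
> 3. For every class $\gamma$, reserve $\lfloor\mu_\gamma\rfloor$ vehicles of its pattern. Pack the groups of class $\gamma$ into them by Lemma 5.
> 4. Put each unplaced or uncovered client into any vacant position of its type in any vehicle.
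>
> Return the cheapest solution found.

The pattern constraints in (3) ensure that Step 3 has enough vehicles. Step 4 is possible because, for every type, the number of clients equals the number of positions. Step 2 is derandomized below.

Let $N_\gamma,N'_\gamma,n_{\gamma i},n'_{\gamma i}$ be the quantities of Lemma 5 for class $\gamma$. Empty groups are counted, so $\mathbb EN_\gamma=\mu_\gamma$ and $\mathbb EN'_\gamma\le R\mu_\gamma$.

**Lemma 6.** *We have $\mathbb En_{\gamma i}\le\mu_\gamma$ and $\mathbb En'_{\gamma i}\le\mu_\gamma/e$. Both variables have variance at most $2tR\mu_\gamma$.*

*Proof.* Let $p_v$ be the sum of $x_A$ over the sets $A\in\gamma$ that have $v$ in position $i$. Then $p_v\le1$ and $\sum_vp_v\le\mu_\gamma$. Each draw contains $v$ with probability $1/K'$. Thus $v$ is counted in $n_{\gamma i}$ because of draw $s$ with probability $(1-1/K')^{s-1}p_v/K'$. Summing over all $s$, or over $s>K'$, gives the bounds on the expectations.

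Let $Y$ be either variable, and let $Y_s$ be the part of $Y$ contributed by the first $s$ draws. The same calculation gives
$$\mathbb E[Y\mid\text{first }s\text{ draws}]=Y_s+\theta_s\sum_{v\text{ uncovered after draw }s}p_v,$$
where $\theta_s\in[0,1]$ does not depend on the outcomes of the draws. Given the first $s-1$ draws, this expression is a constant plus
$$Z_s=(Y_s-Y_{s-1})-\theta_s\sum_{v\text{ first covered by draw }s}p_v.$$
Both terms of this difference lie in $[0,t]$ and have conditional expectation at most $\mu_\gamma/K'$. The conditional variance of $Z_s$ is therefore at most $2t\mu_\gamma/K'$. Adding the variances of the $RK'$ martingale increments proves the lemma. $\square$

**Theorem 2.** *For fixed $m$ and $t$, the PRP has a deterministic polynomial-time approximation algorithm with factor $2D+46R+7=O(\log t)$.*

*Proof.* Let OPT be the optimal cost. Consider the correct guess, and let $C_0$ be the total cost of the guessed tours. Then $\mathrm{LP}\le\mathrm{OPT}-C_0$ and $H\Lambda\le C_0$.

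Put $\xi_{\gamma i}=n_{\gamma i}-\mathbb En_{\gamma i}$ and $\xi'_{\gamma i}=n'_{\gamma i}-\mathbb En'_{\gamma i}$. For $\kappa=\lfloor\mu_\gamma\rfloor$, Lemma 6 gives
$$(n_{\gamma i}-\kappa)^+\le1+|\xi_{\gamma i}|,\qquad(n'_{\gamma i}-\tfrac34\kappa)^+\le1+|\xi'_{\gamma i}|.$$
Also, $|\xi|\le\lambda+\xi^2/\lambda$ for every real $\xi$.

A piece of class $\gamma$ can be served at cost at most $\omega_\gamma$, and an uncovered client $v$ at cost $2c_{rv}$. Each vehicle merges the tours of the pieces and clients it receives. By Lemma 5, the remaining vehicles thus have total cost at most
$$\Phi=\sum_{v\text{ uncovered}}2c_{rv}+\sum_\gamma\omega_\gamma\left[DN_\gamma+23N'_\gamma+\mu_\gamma+t(7+2\lambda)+\sum_{i=1}^t\frac{\xi_{\gamma i}^2+\xi_{\gamma i}'^2}\lambda\right].$$

A remaining client is uncovered with probability at most $e^{-R}\le1/t$. Summing over the remaining clients,
$$\sum_v2c_{rv}=\sum_Ax_A\sum_{v\in A}2c_{rv}\le t\,\mathrm{LP}.$$
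So the first sum in $\Phi$ has expectation at most $\mathrm{LP}$. By Lemma 6, the sum over $i$ has expectation at most $4t^2R\mu_\gamma/\lambda=2\mu_\gamma$. Using (4), we obtain
$$\mathbb E\Phi\le\mathrm{LP}+2(D+23R+3)\,\mathrm{LP}+H\Lambda.$$
Hence $C_0+\mathbb E\Phi\le(2D+46R+7)\,\mathrm{OPT}$.

It remains to remove the randomness. The function $\Phi$ is a polynomial of degree two in the indicators of polynomially many events, of three kinds:

- draw $s$ belongs to class $\gamma$;
- client $v$ is never covered;
- client $v$ is first covered by draw $s$, which belongs to $\gamma$ and has $v$ in position $i$.

Each such event, and each intersection of two of them, imposes separate conditions on the individual draws. Its probability given any initial draws is therefore a product that we can compute in polynomial time. The method of conditional expectations now fixes the draws one at a time so that $\Phi\le\mathbb E\Phi$. $\square$

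### 3.3 PRP on Trees

Here the costs are the distances in a given edge-weighted tree rooted at $r$. We delete branches without clients. By adding edges of length zero, we may assume that every vertex has at most two children and that the clients are the leaves.

**Theorem 3.** *For fixed $m$ and $t$, the PRP on trees can be solved exactly in polynomial time.*

*Proof.* With optimal routes, an edge $e$ contributes $2c_e$ for each vehicle that serves a client below it. We use dynamic programming. A state at a vertex records, for every nonzero pattern $p$, how many vehicles serve a set of pattern $p$ in the subtree of that vertex. There are at most $(n+1)^{(t+1)^m}$ states. The state determines the contribution of the edge above the vertex. For each state we store the least total contribution of the edges in the subtree.

A leaf has one possible state, and a vertex with one child inherits the states of that child. At a vertex with two children, we enumerate how many vehicles serve pattern $p$ under the first child and $p'$ under the second. Here $(p,p')$ ranges over the pairs whose total size is between $1$ and $t$. There are polynomially many such tables, and each determines the states of the vertex and of both children.

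Any partial solutions with those two child states can be combined according to the table. At the root, we select the state given by the prescribed patterns. $\square$

## 4 LBCVRP

We now return to arbitrary demands. Large clients will be handled by Section 3. Small clients will first be assigned fractionally and then rounded by the following lemma.

**Lemma 7.** *Let all demands be at most $\Delta$, and let the amounts $a_{vk}\ge0$ satisfy $\sum_ka_{vk}=d_v$. In polynomial time, each client $v$ can be assigned to a vehicle $k$ with $a_{vk}>0$ so that the load of every vehicle $k$ differs from $\sum_va_{vk}$ by at most $\Delta$.*

*Proof.* While the bipartite support graph has a cycle, alternately increase and decrease the amounts along it until an edge disappears. This preserves all client and vehicle totals, and leaves a forest. Root each component at a vehicle and process the vehicles from the top down.

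The *error* of a vehicle is the demand it has received minus its fractional share of the clients decided so far. When a vehicle is reached, only its parent client, if any, has been decided. So its error lies in $[-\Delta,\Delta]$.

Consider its child clients in turn. The vehicle takes every child that is a leaf, which does not change its error. It takes any other child if its current error is negative. Otherwise, that client goes to one of the client's own child vehicles. The error stays in $[-\Delta,\Delta]$ throughout. $\square$

### 4.1 LBCVRP in general metrics

The next lemma adapts tour partitioning [12] to prescribed loads.

**Lemma 8.** *Let all demands be at most $\Delta$, and let $s_1,\dots,s_K\in\{0,\dots,t\}$ be given. Suppose that some unknown solution $S$ has $s_k\Delta\le d(\tau_k)\le(s_k+1)\Delta$ for all $k$. In polynomial time one can find a solution of cost at most $(4\log_2t+11)\,C(S)$ whose $k$th load lies in $[(s_k-1)\Delta,(s_k+2)\Delta]$ for all $k$.*

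*Proof.* The *level* of vehicle $k$ is the least integer $j\ge0$ with $s_k+1\le2^j$. Put $q_k=2^j\Delta$. There are at most $\log_2t+2$ levels. Solve
$$\min\Big\{\sum_{v,k}\frac{a_{vk}c_{rv}}{q_k}:\ a\ge0,\ \ \sum_ka_{vk}=d_v\ \ \forall v,\ \ s_k\Delta\le\sum_va_{vk}\le(s_k+1)\Delta\ \ \forall k\Big\}.$$
The solution $S$ and Fact 1 show that the value is at most $C(S)/2$.

Let $\ell_k=\sum_va_{vk}$. At level $0$, redistribute these totals so that all but at most one of them equal $0$ or $\Delta$, and the exception lies between these values. Now every vehicle with $\ell_k>0$, apart from that exception, has $\ell_k\ge q_k/2$.

By doubling a minimum spanning tree of $V\cup\{r\}$, compute a path through all clients of cost at most $2C(S)$. For each level, list the amounts assigned to that level in the order of the path. Cut this list into consecutive segments of sizes $\ell_k$, splitting amounts where necessary. This gives a new fractional assignment $a'$. It has the same objective value as $a$, because $q_k$ is constant within a level.

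Vehicle $k$ can visit its segment by traveling to the client of the segment nearest to $r$, traversing the corresponding subpath twice, and returning. The subpaths within a level are edge-disjoint, so these traversals cost at most $4C(S)$ per level.

For a nonexceptional vehicle with $\ell_k>0$, the distance to the nearest client is at most the weighted average
$$\frac1{\ell_k}\sum_va'_{vk}c_{rv}\le\frac2{q_k}\sum_va'_{vk}c_{rv}.$$
The trips of these vehicles to and from the depot thus cost at most $2C(S)$ in total. The trip of the exceptional vehicle costs at most $C(S)$.

Finally, round $a'$ by Lemma 7. No vehicle visits a new client, so the cost does not increase. $\square$

> **Algorithm 2**
>
> **Input:** The clients, the metric, $K$ and $\varepsilon$.
> **Output:** A list of solutions.
>
> Put $t=\lceil6/\varepsilon\rceil$. For every $U=2^i\max_vd_v$ with $0\le i\le\lceil\log_2n\rceil$:
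>
> 1. Put $\Delta=U/t$. Call $v$ *large* if $d_v>\Delta$ and *small* otherwise. A large client has type $\lfloor td_v/\Delta\rfloor\in[t^2]$.
> 2. A *profile* is a pair $(p,s)$, where $p$ is a pattern of at most $t$ large clients and $s\in\{0,\dots,t\}$. Enumerate all multisets of $K$ profiles $(p_k,s_k)$ whose patterns sum to the pattern of the large clients.
> 3. For each multiset, route the large clients by Theorem 2 and the small clients by Lemma 8. Skip the multiset if the linear program of Lemma 8 is infeasible.
> 4. Merge the two tours of each vehicle, and add the solution to the list.

**Theorem 4.** *For fixed $\varepsilon\in(0,1/2]$, Algorithm 2 runs in polynomial time. For every solution $S$, its list contains a solution $S'$ such that, after renumbering the tours,*
$$C(S')\le O\big(\log\tfrac1\varepsilon\big)\,C(S)\qquad\text{and}\qquad|d(\tau'_k)-d(\tau_k)|\le\varepsilon L_{\max}(S)\quad\text{for all }k.$$

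*Proof.* The number of profiles depends only on $\varepsilon$, so there are polynomially many multisets.

Some value of $U$ satisfies $L_{\max}(S)\le U\le2L_{\max}(S)$. For this value, each tour of $S$ has at most $t$ large clients. Let $p_k$ be their pattern on $\tau_k$. Let $s_k$ be the small demand on $\tau_k$, divided by $\Delta$ and rounded down.

Consider the iteration with these profiles. The restrictions of $S$ to the large clients and to the small clients each cost at most $C(S)$. By Theorem 2 and Lemma 8, the merged solution costs $O(\log t)\,C(S)$.

Two demands of the same type differ by less than $\Delta/t$, so the large load of each vehicle changes by at most $\Delta$. Its small load changes by at most $2\Delta$. The total change is at most $3\Delta\le6L_{\max}(S)/t\le\varepsilon L_{\max}(S)$. $\square$

**Theorem 5.** *For every fixed $\varepsilon\in(0,1/2]$, the LBCVRP has an $(O(\log\frac1\varepsilon),1+\varepsilon)$ bi-criteria algorithm. For every fixed integer $Q\ge2$, it has a polynomial-time $O(\log Q)$-approximation algorithm that violates no constraint.*

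*Proof.* Run Algorithm 2 with accuracy $\varepsilon/8$, and return the cheapest $\varepsilon$-feasible member of the list. Let $S$ be optimal, and let $S'$ be the solution given by Theorem 4. It suffices to show that $S'$ is $\varepsilon$-feasible.

Its loads are at most $(1+\varepsilon/8)Q$. Since $L_{\max}(S)\le2L_{\min}(S)$, each load changes by at most $\eta L_{\min}(S)$, where $\eta=\varepsilon/4$. Hence
$$\frac{L_{\max}(S')}{L_{\min}(S')}\le\frac{1+\alpha+\eta}{1-\eta}\le1+\alpha+\frac{3\eta}{1-\eta}\le1+\alpha+\varepsilon.$$

For fixed $Q$, use accuracy $1/(Q+1)$ and return the cheapest feasible member. The loads are integers and change by less than $1$, so $S'$ has exactly the loads of $S$. $\square$

### 4.2 LBCVRP on Trees

**Theorem 6.** *On trees, for every fixed $\varepsilon\in(0,1/2]$, a list as in Theorem 4 with $C(S')\le2C(S)$ can be computed in polynomial time. Consequently, the LBCVRP on trees has a $(2,1+\varepsilon)$ bi-criteria algorithm.*

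*Proof.* Put $t=\lceil12/\varepsilon\rceil$. Enumerate $U$, and define $\Delta=U/t$ and the small clients as in Algorithm 2. Consider a value with $L_{\max}(S)\le U\le2L_{\max}(S)$.

Process the tree from the leaves upward. A leaf passes up its client if that client is small. An inner vertex collects the clients passed up by its children. If their total demand exceeds $\Delta$, they form a *bundle* at this vertex. Otherwise they are all passed on.

Every bundle has demand in $(\Delta,2\Delta]$, and a remainder of demand at most $\Delta$ is left at the root. Clients passed along the same edge stay together. Hence the subtrees that connect each bundle to its vertex, and the remainder to the root, are edge-disjoint.

Form a reduced instance by deleting the remainder and replacing each bundle with a single client at its vertex. The solution $S$ assigns each bundle fractionally, and only to vehicles that pass through its vertex. Lemma 7 turns this into a solution $S''$ of the reduced instance with $C(S'')\le C(S)$. The loads of $S''$ are within $3\Delta$ of those of $S$, and are at most $(t+2)\Delta$. Every reduced demand exceeds $\Delta$, so each tour of $S''$ has at most $t+2$ clients.

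Give a client of demand $d$ the type $\lfloor td/\Delta\rfloor\in[t^2]$. Enumerate the multisets of $K$ patterns of size at most $t+2$ with the correct sum, and solve each PRP by Theorem 3. For the patterns of $S''$, the result costs at most $C(S)$. Its loads are within $(t+2)\Delta/t\le2\Delta$ of those of $S''$.

Finally, let each vehicle traverse the subtrees of its bundles, and give the remainder to any vehicle. The added cost is at most twice the weight of the tree, which is at most $C(S)$. In total, each load changes by at most $6\Delta\le\varepsilon L_{\max}(S)$. The bi-criteria statement follows as in Theorem 5. $\square$

### 4.3 LBCVRP as a multi-objective problem

The second formulation in [9] has the objectives $P_1(S)=C(S)$ and $P_2(S)=\sum_kd(\tau_k)^2$. Its analysis there uses the condition $d(V)\ge KQ/2$. Under this condition, one list serves for all weightings of the two objectives.

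**Corollary 1.** *Suppose $d(V)\ge KQ/2$. For every solution $S$ with loads at most $Q$, the list of Algorithm 2 contains a solution $S'$ with loads at most $(1+\varepsilon)Q$ and*
$$P_1(S')\le O\big(\log\tfrac1\varepsilon\big)\,P_1(S),\qquad P_2(S')\le(1+2\varepsilon)^2P_2(S).$$

*Proof.* Take $S'$ from Theorem 4. The two load vectors are at Euclidean distance at most $\varepsilon Q\sqrt K$. By the Cauchy–Schwarz inequality, $\sqrt{P_2(S)}\ge d(V)/\sqrt K\ge Q\sqrt K/2$. The triangle inequality gives the bound on $P_2$. $\square$

## 5 Conclusion

With a prescribed fleet and unsplittable demands, the balance and capacity constraints can be met to any fixed accuracy $\varepsilon$ in polynomial time. Unless P = NP, the best accompanying cost factor in general metrics is $(\log\frac1\varepsilon)^{1-o(1)}$ as $\varepsilon\to0$. On trees it is at most $2$.

Two questions remain. Our bounds differ by a factor of order $(\log\log\frac1\varepsilon)^2$, and we do not know which side can be improved. Also, the exponent of our running time grows rapidly with $1/\varepsilon$. It would be useful to obtain the same guarantee in time $f(\varepsilon)$ times a fixed polynomial in the input size.
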